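# The Number of k-Median Minimizers in Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a rooted tree with $n$ weighted nodes and an outside facility at distance $\alpha$ above its root. The optimal service cost with $k$ further facilities is a piecewise linear function of $\alpha$. Benkoczi, Bhattacharya, Chrobak, Larmore and Rytter conjectured that, for directed trees and fixed $k$, it has $O(n)$ segments. We ask how the number of segments depends on $k$. For both directed and undirected trees we prove that (i) it is at most $n\cdot 2^{O(\sqrt{k\log k})}$ for all $k\ge2$, and (ii) it can reach $n\cdot 2^{\Omega(\sqrt{k\log k})}$ for all large $k$ and $n\ge 2^k$. In particular, the conjecture is true, and $k$-medians in directed trees can be found in time $2^{O(\sqrt{k\log k})}\,n\log n$.

## 1 Introduction

Let $T$ be a tree with root $r$, non-negative node weights $w_z$, and non-negative edge lengths, which define distances $d_{zx}$. A customer $z$ served by a facility at $x$ pays $w_zd_{zx}$. In a *directed* tree $x$ must be $z$ or an ancestor of $z$, while in an *undirected* tree any $x$ is allowed. The $k$-median problem asks for $k$ facilities of minimum total cost.

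Suppose that one more facility is available outside $T$, at distance $\alpha\ge0$ above $r$. Write $\mathit{cost}_k(T,\alpha)$ for the optimal cost with at most $k$ facilities inside $T$. This *cost function* is concave and piecewise linear in $\alpha$. Each of its segments corresponds to a different optimal solution, called a *minimizer*.

**Cost functions.** The dynamic program of Kariv and Hakimi [11], as analyzed by Tamir [14], finds $k$-medians in trees in time $O(kn^2)$. The faster algorithms for small $k$ manipulate whole cost functions, so their running time depends on the number of minimizers.

Chrobak, Larmore and Rytter [6] proved that this number is $O(n)$ for two facilities in a directed tree. For directed trees and any fixed $k$, Benkoczi *et al.* [3] stated the bound $O(n\log^{k-1}n)$ and proposed the *Linearity Conjecture*, that the logarithms can be removed. Benkoczi and Bhattacharya [2] later gave an $O(n\log^{k+2}n)$-time algorithm for undirected trees and fixed $k$. We know of no published linear bound on the number of minimizers for general fixed $k$.

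**Parametric problems.** Related tree problems without a cardinality constraint have linearly many breakpoints [13, 4, 8]. Choosing the best $k$ leaves of a star is the planar $k$-level problem, whose complexity lies between $n2^{\Omega(\sqrt{\log k})}$ [15] and $O(nk^{1/3})$ [7]. For shortest paths the worst case is $n^{\Theta(\log n)}$ [10, 5, 12, 9]. These examples might suggest that the number of minimizers per node is polynomial or quasi-polynomial in $k$.

**Our results.** We show that it is neither. The worst-case number of minimizers per node, over trees of all sizes, is
$$2^{\Theta(\sqrt{k\log k})},$$
in the directed case and in the undirected case.

The upper bound (Theorem 1) holds for all $n$ and $k\ge2$. It also covers the partial cost functions of [3], so it proves the Linearity Conjecture as stated there. It follows that the algorithm of [3] for directed trees takes time $2^{O(\sqrt{k\log k})}n\log n$ (Theorem 2). This is $n^{1+o(1)}$ for $k=o(\log^2n/\log\log n)$.

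The lower bound (Theorem 3) holds for large $k$ and $n\ge2^k$. It uses weights and lengths of unrestricted magnitude.

**Our approach.** For the upper bound we follow the tree spanned by the topmost parts of an optimal solution as $\alpha$ grows. We label its edges so that either endpoint, together with the label, identifies an edge. The labels of a whole solution carry only $O(k)$ bits. Pieces that carry $\Delta$ bits can be counted directly, at a loss of $2^{O(\Delta)}$. A solution is assembled from such pieces in $O(k/\Delta)$ rounds, each losing a factor $k^{O(1)}$. The two losses balance at $\Delta=\sqrt{k\log k}$.

We use two standard ideas along the way. Optimal partial solutions cannot alternate, as in Gusfield's bound [10], and a line has $O(k)$ crossings within the top $k$ levels of an arrangement (compare [1]).

For the lower bound we build a tree whose optimal solution spells out the digits of $\alpha$. Refining the parameter one digit at a time, by quadratic terms at separated scales, comes from the constructions for shortest paths [5, 12, 9]. Here some digits are stored as numbers of facilities, which takes very few nodes.

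## 2 Placements

We write $T_x$ for the subtree rooted at $x$. Two nodes are *comparable* if one lies in the subtree of the other. From now on the parameter is called *time* and is denoted by $t$.

**Placement systems.** Consider a rooted tree in which every node has at most two children, a finite set $\Theta$ of times, and lines
$$g_{x,j}(t)=W_xt+c_{x,j}\qquad(x\text{ a node},\ 1\le j\le k).$$
A *placement* is a set of pairwise incomparable nodes $x$ with positive integer *counts* $j_x$. Its *size* is $\sum j_x$, which must be at most $k$, and its *gain* is $\sum g_{x,j_x}(t)$. We compare placements by gain and break ties lexicographically by their vectors of counts.

Let $F_t$ be the best placement at time $t\in\Theta$. Its nodes are the *terminals*, and a node comparable with no terminal is *free*. The *score* of $x$ is $g_{x,1}(t)$. A node *beats* another if its score is higher, and it beats a set if it beats every member.

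These data form a *placement system* if the following hold.

**(P1)** The slopes $W_x$ are positive and distinct, and $W_x$ is at least the sum of the slopes of the children of $x$.

**(P2)** Placements with different gain lines have different gains at every time in $\Theta$.

**(P3)** At every time in $\Theta$, every terminal beats every free node.

**Partial cost functions.** We also recall two functions from [3], defined for binary directed trees. Let $S_{uv}$ be a path of right links from $u$ down to $v$, and let $T_{uv}$ be $T_u$ without the right subtree of $v$. The outside facility lies above $u$. Then $P^k_{uv}$ is the cost function of $T_u$ when some facility must lie on $S_{uv}$, and $Q^k_{uv}$ is the cost function of $T_{uv}$ when none may.

**Lemma 1.** *If the cost function of a directed or undirected $n$-node tree has $s$ segments, then some placement system with at most $2n$ nodes has at least $s$ different placements $F_t$. The same holds for $P^k_{uv}$ and $Q^k_{uv}$, with $n=|T_{uv}|$.*

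*Proof.* Make the tree binary using nodes of weight zero and edges of length zero. The cost function is a minimum of finitely many lines that depend continuously on the weights, so a small perturbation cannot reduce its number of segments. We may therefore assume that all weights are positive and that the subtree weights $W_x$ are distinct.

Let $\mathit{opt}_j(x)$ be the least cost of serving all of $T_x$ by at most $j$ facilities in $T_x$, and put
$$g_{x,j}(t)=\sum_{z\in T_x}w_z(t+d_{zr})-\mathit{opt}_j(x).$$
Each placement describes a solution, and its gain is the saving over serving everybody from outside.

Conversely, take any set of facilities. The nodes that strictly prefer the outside facility form a set closed under taking ancestors. The other nodes form maximal subtrees $T_x$. Each of these is served from within, since a path leaving $T_x$ passes through a node that prefers the outside facility. So the best gain equals the best saving. Choose one time inside each segment so that (P2) holds. The placements $F_t$ are then all different, and (P1) is clear.

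For (P3), let $x$ be a terminal, let $y$ be free, and let $f$ be the facility serving $x$. By optimality $d_{xf}\le t+d_{xr}$, and hence $d_{zf}\le t+d_{zr}$ for all $z\in T_x$. Closing $f$ thus loses at most
$$\sum_{z\in T_x}w_z(t+d_{zr}-d_{zf})\le g_{x,1}(t).$$
Opening a facility in $T_y$ instead saves at least $g_{y,1}(t)$. Hence $g_{x,1}(t)\ge g_{y,1}(t)$, and (P1) and (P2) exclude equality.

For the partial functions, use the nodes of $T_{uv}$, computing the lines in $T_u$ for $P^k_{uv}$ and in $T_{uv}$ for $Q^k_{uv}$. Add a very large constant to the lines of the nodes of $S_{uv}$ in the first case, and subtract it in the second. A placement has at most one node on $S_{uv}$, so this enforces the constraint. If $x,y\notin S_{uv}$, the exchange above is still allowed. Otherwise either $x\in S_{uv}$ in the first case or $y\in S_{uv}$ in the second, and the large constant gives (P3). ∎

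**Lives.** Fix a placement system with $n$ nodes and $k\ge2$. All times below belong to $\Theta$, and an *interval* is a set of consecutive times. We will define several kinds of objects that are *used* at certain times. The *life* of an object is the interval from its first use to its last, and during this interval the object is *live*. The *ply* of a family of intervals is the largest number of them that contain a common time.

**Lemma 2.**

(a) *Let $Y$ be a union of subtrees $T_x$ such that no terminal outside $Y$ is comparable with a node of $Y$. Then $F_t\cap Y$ is the best placement of its size in $Y$.*

(b) *The times at which a given placement is the best of its size in $Y$ form an interval, and the slope of the best placement of a given size never decreases. The times at which a given node beats a given set also form an interval.*

(c) *If families of intervals $\mathcal I$ and $\mathcal J$ have plies $p$ and $q$, then at most $q|\mathcal I|+p|\mathcal J|$ pairs in $\mathcal I\times\mathcal J$ intersect.*

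*Proof.* In (a), a better placement in $Y$ could be substituted into $F_t$. Part (b) holds because the difference of two lines is a line and ties are broken independently of time. In (c), one interval of each intersecting pair contains the first time of the other. ∎

## 3 Skeletons

A *fork* at time $t$ is a node with terminals in both child subtrees. There are fewer than $k$ forks. The *skeleton* consists of the forks and terminals, with an edge $(u,v)$ whenever $u$ is the nearest fork above $v$. The *type* $\tau$ of a skeleton node is $0$ for a fork and the count for a terminal.

For any node $v$ and proper ancestor $u$, the *side of $v$ at $u$* is the child subtree of $u$ that does not contain $v$. It may be empty. The *gap* of $(u,v)$ is the union of the sides of $v$ at the nodes strictly between $u$ and $v$. A side of a skeleton node that contains no terminal consists of free nodes. In particular, this is true of the gap of a skeleton edge.

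**Tokens.** The *witness* of a terminal is the terminal itself. For a fork, take the node of highest score in each child subtree. The witness is the one of these two with the lower score. Its child subtree is *losing*, and the other is *winning*. By (P3), every witness beats every free node.

Let $B_t(y)$ be the set of proper ancestors $u$ of $y$ such that the side of $y$ at $u$ contains a node beating $y$. If $y$ is the witness of $v$ at time $t$, then $B_t(y)$ consists of forks, so $|B_t(y)|<k$. If $v$ is a fork, it is the lowest member of $B_t(y)$.

An *epoch* of $y$ is a maximal interval on which $B_t(y)$ is constant and has fewer than $k$ members. The *token* used by a skeleton node consists of that node, its type, its witness, and the current epoch of the witness. For a token $e$, let $y_e$ be its witness and let $B(e)$ be the set $B_t(y_e)$ during its epoch.

By Lemma 2, the following hold throughout the life of a token $e$ with node $v$ and type $\tau$.

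- If $\tau=0$, then $y_e$ has the highest score in the losing subtree, and some node of the winning subtree beats $y_e$.
- If $\tau\ge1$, then $v$ with count $\tau$ is the best placement of size $\tau$ in $T_v$.

At any time, therefore, at most one token with a given node and type is live.

**Lemma 3.** *There are $O(k^2n)$ tokens.*

*Proof.* A token is determined by its type, witness and epoch. Fix $y$, and let $t',t''$ be the first and last times with $|B_t(y)|<k$. For each $u$, the times with $u\notin B_t(y)$ form an interval. So between $t'$ and $t''$ the set $B_t(y)$ changes at most $|B_{t'}(y)|+|B_{t''}(y)|\le 2k-2$ times. Thus $y$ has fewer than $2k$ epochs. ∎

Let $(u,v)$ be a skeleton edge with upper token $a$ and lower token $e$. Call it *falling* if $u\in B(e)$, and *rising* otherwise. For each kind, we group the uses of edges into *arcs* and the arcs into *families*. Each live arc then receives an *index*, its position within its family.

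**Falling arcs.** A falling edge uses the arc $(e,J)$, where $J$ is the size of $F_t\cap T_v$. Since $y_e$ beats the gap, $u$ is the lowest member of $B(e)$ strictly above $v$. Hence $e$ determines both $u$ and the child $u'$ of $u$ that leads to $v$. The arcs with the same $u'$, the same lower type $\tau$ and the same $J$ form a family. The index of a live arc is the number of live arcs in its family whose lower nodes lie strictly below its own.

**Lemma 4.** *At any time, the live arcs of a falling family have different indices. The falling arcs in use have indices less than $k$, with sum at most $2k$.*

*Proof.* If $\tau\ge1$, a live arc gives the best placement of size $\tau$ in $T_{u'}$. Such a family has at most one live arc, and its index is $0$.

Let $\tau=0$, and take two live arcs of one family, with tokens $e,e'$. Their lower nodes $v,v'$ are different. If they were incomparable, their lowest common ancestor would belong to neither $B(e)$ nor $B(e')$, so $y_e$ and $y_{e'}$ would beat each other. We may thus assume that $v'$ lies below $v$. Since $v\notin B(e')$, the node $v'$ lies in the winning subtree of $v$, and $y_{e'}$ beats $y_e$. The live arcs therefore form a chain, which proves the first claim.

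Now suppose that $(e,J)$ is used at time $t$. We show that the losing subtree of $v'$ contains a terminal. The node $y_{e'}$ beats the witness $y_e$, so it is comparable with some terminal $x$. If $x$ is not in the losing subtree of $v'$, then $x$ is $v'$ or an ancestor of $v'$. Since $v$ is a fork, $F_t\cap T_{u'}$ then contains $x$ and another terminal, and its slope exceeds $W_{v'}$. However, $(e',J)$ is live and not in use, so it is used later. At that time the best placement of size $J$ in $T_{u'}$ lies inside $T_{v'}$ and has slope at most $W_{v'}$. This contradicts Lemma 2(b).

Consequently, if $(e,J)$ has index $i\ge1$, the first $i-1$ of the $i$ chain nodes below $v$ are forks at time $t$. As $v$ is also a fork, $i<k$. Each fork has a single live token of type $0$, which determines $u'$, so it is counted in this way for at most one skeleton edge. The sum of the indices is thus at most twice the number of forks. ∎

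**Rising arcs.** On a rising edge, $y_e$ beats the side of $v$ at $u$. This side is therefore the losing subtree of $u$, and $y_e$ beats $y_a$. In particular, a fork is the upper end of at most one rising edge.

For each token $a$ and type $\tau$, list the times at which $a$ is the upper token of a rising edge with lower type $\tau$. Split the list into maximal runs with the same lower node $v$. Each run is an arc, used at the times in the run. While this arc is live, $a$ is live and $y_a$ beats the gap of $(u,v)$. If $\tau\ge1$, then also $v$ beats $y_a$.

The arcs with the same $v$ and $\tau$ form a family. The index of a live arc is the number of live arcs in its family whose upper nodes lie strictly above its own.

**Lemma 5.** *At any time, the live arcs of a rising family have different indices. The rising arcs in use have indices less than $k$, with sum at most $2k$.*

*Proof.* A node has at most one live token of type $0$, and this token has at most one live run for each $\tau$. So the live arcs of a family have different upper nodes. These are all ancestors of $v$, which gives the first claim.

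Let an arc with upper token $a$ be in use. Let a higher live arc of its family have upper node $\bar u$ and upper token $\bar a$. Then $y_a$ lies in the gap of $(\bar u,v)$, so $y_{\bar a}$ beats $y_a$. Hence $\bar u\in B(a)$, and $\bar u$ is a fork.

It remains to show that $\bar u$ is counted for at most two skeleton edges. It has at most one live arc with $\tau=0$. Suppose that it has live arcs of positive types to two different terminals $v,v'$. Both lie in the winning subtree of $\bar u$, so $v'$ lies in the gap of $(\bar u,v)$. Then $y_{\bar a}$ and $v'$ beat each other, which is impossible. ∎

**Lemma 6.** *There are $O(k^3n)$ arcs.*

*Proof.* By Lemma 3, this bound holds for the falling arcs and for the first runs of all pairs $(a,\tau)$. We count the changes from one run of $(a,\tau)$ to the next.

Let $u$ be the node of $a$. Let $t_1<t_2$ be the last time of the earlier run and the first time of the later one. Let $v_1\ne v_2$ and $e_1,e_2$ be the lower nodes and tokens at these times. Choose $\{i,j\}=\{1,2\}$ so that $v_i$ is not a descendant of $v_j$. We make two claims.

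First, throughout $[t_1,t_2]$ the node $y_a$ beats all sides in the gap of $(u,v_i)$, with at most one exception. Indeed, it beats them all at $t_i$. Those that do not contain $v_j$ lie in the gap of $(u,v_j)$, so it beats them at $t_j$ too.

Second, $e_i$ is not live at $t_j$. If $\tau\ge1$ and $v_i$ is an ancestor of $v_j$, this holds because the best placement of size $\tau$ in $T_{v_i}$ at time $t_j$ uses $v_j$. In the remaining cases the gap of $(u,v_j)$ contains either all of $T_{v_i}$ or, with $\tau=0$, a child subtree of $v_i$. If $e_i$ were live at $t_j$, then $y_a$ would beat $y_{e_i}$, giving $u\in B(e_i)$. But the edge at time $t_i$ is rising.

By the second claim, the life of $e_i$ ends at some $t^*\in[t_1,t_2)$ if $i=1$, and begins at some $t^*\in(t_1,t_2]$ if $i=2$. Charge the change to this endpoint.

At $t^*$ the token $a$ is live, so $y_a$ has the highest score in the side of $v_i$ at $u$. Nodes beating $y_a$ occur in at most $k-2$ higher sides of $v_i$ and, by the first claim, in at most one lower side. So if we rank the sides of $v_i$ by their highest scores at $t^*$, the side at $u$ is among the first $k$. The endpoint and $u$ together determine $a$, $\tau$ and the change. Each endpoint is thus charged at most $k$ times. ∎

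**Links.** A *link* is an arc together with a maximal interval of its life on which its index is constant and less than $k$. The link is live on this interval. By Lemmas 4 and 5, every skeleton edge belongs to a live link.

The *label* of a link records whether it is falling or rising, whether $v$ lies in the left or right subtree of $u$, the lower type $\tau$, and the index. For a falling link it also records $J$. There are $k^{O(1)}$ labels.

**Lemma 7.** *There are $O(k^4n)$ links. At a given time, a live link is determined by its label and either one of its two nodes.*

*Proof.* Links of a family begin only when its set of live arcs changes, which happens at most twice per arc. At most $k$ of them begin at once. Lemma 6 now gives the count.

For a falling link, the upper node and the label give the family, and the index selects the arc. The lower node and $\tau$ give the live token $e$, and hence the arc $(e,J)$.

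For a rising link, the upper node gives the live token $a$, and $\tau$ selects its live run. The lower node and $\tau$ give the family, and the index selects the arc. ∎

## 4 Upper Bound

**Clusters and fragments.** The *load* of a skeleton node is one, plus its type, plus the index of the link to its parent if it has one. By Lemmas 4 and 5, the total load at any time is at most $2k+k+4k=7k$.

For each skeleton node $v$, we say that the *cluster* $F_t\cap T_v$ is used at time $t$. A cluster determines its root $v$, as the lowest common ancestor of its nodes. If $u$ is a fork strictly above $v$, we also say that the *fragment* $(u,v,F_t\cap(T_u\setminus T_v))$ is used. Their loads are the total loads of the skeleton nodes in $T_v$ and in $T_u\setminus T_v$, respectively.

Fix an integer $\Delta\ge1$. Call a fragment *small* if it is used at some time with load at most $\Delta$.

**Lemma 8.** *There are at most $2^{O(\Delta)}k^{O(1)}n$ small fragments.*

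*Proof.* Consider a use with load at most $\Delta$. The skeleton nodes in $T_u\setminus T_v$, together with $v$ as a leaf, form an ordered binary tree with at most $\Delta+1$ nodes. Record its shape, the position of $v$, and which edges are falling. Record also the types and indices counted in the load, whose sum is at most $\Delta$. There are $2^{O(\Delta)}$ possible records.

Add the label of the link into $v$ and the size of the cluster at $v$, for which there are $k^{O(1)}$ choices. All labels are now known, since each $J$ is a sum of known sizes.

Finally, name a link of this tree that begins last, and mark its position. There are $O(\Delta k^4n)$ choices. All links of the tree are live at the time when that link begins. Starting from it, Lemma 7 recovers the others one by one, and this determines the fragment. ∎

Let $\mathcal A_i$ be the set of clusters used at some time with load at most $i\Delta$. Note that $\mathcal A_0$ is empty.

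**Lemma 9.** $|\mathcal A_{i+1}|\le k^{O(1)}\bigl(|\mathcal A_i|+2^{O(\Delta)}n\bigr)$.

*Proof.* By Lemma 2, clusters with the same root and size have disjoint lives. So the lives of the clusters with a given root have ply at most $k$.

*Joining two clusters.* Let $\mathcal B$ consist of the single-terminal clusters and the clusters whose two child clusters belong to $\mathcal A_i$. Say that a pair $(X,v)$, with $X\in\mathcal A_i$, is used when $X$ is used and the skeleton parent of its root is $v$.

At most $k^{O(1)}$ links with a given lower node are live at once. For each node, apply Lemma 2(c) to the clusters rooted there and the links entering it. This shows that at most $k^{O(1)}(|\mathcal A_i|+n)$ pairs $(X,v)$ are used.

While $(X,v)$ is live, $X$ is the best placement of its size in a child subtree of $v$. So for fixed $v$, the pairs on the left and the pairs on the right each have ply at most $k$. A second application of Lemma 2(c) gives
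$$|\mathcal B|\le k^{O(1)}(|\mathcal A_i|+n).$$

*Attaching a fragment.* We claim that the fragments with a given lower node $v$ have ply at most $2k^2$. By Lemma 2, at most one is live for each upper node $u$ and each size.

For each live fragment, choose one of its terminals $x$ in the side of $v$ at $u$. At either end of the fragment's life, $x$ beats all but at most $k-1$ sides of $v$, by (P3). Hence it now beats all but at most $2k-2$ sides. Take the chosen node of lowest current score. It beats none of the sides that contain chosen nodes, so there are fewer than $2k$ upper nodes. This proves the claim.

By Lemmas 2(c) and 8, the number of pairs formed by a cluster of $\mathcal B$ and a small fragment used directly above it is at most $k^{O(1)}(|\mathcal B|+2^{O(\Delta)}n)$.

Now take a cluster with root $u$, used with load in $(i\Delta,(i+1)\Delta]$. Let $v$ be a lowest skeleton node in $T_u$ whose cluster has load greater than $i\Delta$. The cluster at $v$ belongs to $\mathcal B$. Either $v=u$, or the fragment between $u$ and $v$ is small. In both cases the cluster at $u$ has been counted. ∎

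Every non-empty $F_t$ is a cluster in $\mathcal A_{\lceil7k/\Delta\rceil}$. By Lemma 9, the number of placements $F_t$ is at most $k^{O(1+k/\Delta)}\,2^{O(\Delta)}\,n$. Taking $\Delta=\lceil\sqrt{k\log k}\,\rceil$ and applying Lemma 1, we obtain the following.

**Theorem 1.** *Let $k\ge2$. For every directed or undirected tree $T$ with $n$ nodes, $\mathit{cost}_k(T,\cdot)$ has at most $n\cdot2^{O(\sqrt{k\log k})}$ segments. In directed trees the same bound holds for $P^k_{uv}$ and $Q^k_{uv}$, with $n=|T_{uv}|$. In particular, the Linearity Conjecture is true.*

**Running time.** Algorithm $k$-MedDirTree of [3] works on a decomposition into trees $T_{uv}$ of total size $O(n\log n)$ [3, Lemma 3]. It obtains each $P^j_{uv}$ and $Q^j_{uv}$, for $j\le k$, either as a single line or by $O(k)$ shifts, sums and minima of the functions at the children in the decomposition [3, Theorem 1]. Each operation takes time linear in the number of segments. The functions with $j\le1$ trivially have $O(|T_{uv}|)$ segments, and our Theorem 1 bounds the others. Counting arithmetic operations at unit cost, we get:

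**Theorem 2.** *For $k\ge2$, the $k$-median problem in directed trees can be solved in time $2^{O(\sqrt{k\log k})}\,n\log n$.*

## 5 Lower Bound

We first construct a maximization problem with many breakpoints. We then express it as a choice of $k$ incomparable nodes in a tree, and finally supply weights and lengths.

Write $[s]=\{0,\dots,s-1\}$. Fix an integer $m\ge2$ and put
$$h=\lceil m\log_3m\rceil,\qquad M=3^h\ge m^m,\qquad N=Mm.$$
Assume that $k\ge4mh+4m^2$, and let $L\ge k$ be an integer.

**Digits.** A *choice* consists of $b_0\in[L]$ and, for $l=1,\dots,m$, numbers $b_l\in[LN^{l-1}]$, $p_l\in[M]$ and $q_l\in[m]$. Put $a_0=b_0$ and $a_l=Nb_l+mp_l+q_l$.

The *test times* are $t=(i+\frac12)N^{-m}$ for $i\in[LN^m]$. The *correct* choice for a test time $t$ is the one with $a_l=\lfloor N^lt\rfloor$ for all $l$. It satisfies $b_l=a_{l-1}$ for $l\ge1$, and different test times have different correct choices.

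Define
$$\rho_l(b)=\sum_{i=1}^{l-1}m^{l-i}\bigl(\lfloor b/N^{l-1-i}\rfloor\bmod m\bigr),$$
so that $\rho_l(b_l)=\sum_{i<l}m^{l-i}q_i$ for a correct choice. Let $\varphi(z,\xi)=z(2\xi-z-1)$. For non-integer $\xi$, the unique integer maximizing $\varphi(\cdot,\xi)$ is $\lfloor\xi\rfloor$. The *value* of a choice is the following linear function of $t$:
$$\begin{aligned}\Psi(t)={}&\varphi(b_0,t)+\sum_{l=1}^m\varphi(b_l,N^{l-1}t)+\varepsilon\sum_{l=1}^m m^{-l}\varphi\bigl(q_l,-\rho_l(b_l)\bigr)\\&+\sum_{l=1}^m\varepsilon^{l+1}\varphi\bigl(p_l,M(N^{l-1}t-a_{l-1})\bigr).\end{aligned}$$

**Lemma 10.** *If $\varepsilon>0$ is small enough, then at every test time the correct choice is the unique maximizer of $\Psi$ among the choices with the same sum $\sum_lq_l$.*

*Proof.* There are finitely many choices and test times, so we may maximize the coefficients of $\varepsilon^0,\varepsilon^1,\dots$ in turn. Mark the correct values with a star. The coefficient of $\varepsilon^0$ forces $b_l=b_l^*$ for all $l$.

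Put $\lambda=\sum_lq_l^*m^{-l}+\frac12m^{-m}$. Adding the constant $2\lambda\sum_lq_l$ to the coefficient of $\varepsilon$ turns it into
$$\sum_lm^{-l}\varphi\bigl(q_l,\ m^l\lambda-\rho_l(b^*_l)\bigr).$$
Since $m^l\lambda-\rho_l(b_l^*)$ lies strictly between $q_l^*$ and $q_l^*+1$, this forces $q_l=q_l^*$ for all $l$.

Finally, once $a_{l-1}=a^*_{l-1}$, the number $M(N^{l-1}t-a_{l-1})$ lies strictly between $p_l^*$ and $p_l^*+1$. The coefficient of $\varepsilon^{l+1}$ then forces $p_l=p_l^*$, and so $a_l=a_l^*$. Induction on $l$ completes the proof. ∎

Fix such an $\varepsilon$. Some integer $R\le m(m-1)$ equals $\sum_lq_l^*$ for at least $LN^m/m^2$ test times. Let $H(t)$ be the maximum of $\Psi(t)$ over the choices with $\sum_lq_l=R$. By Lemma 10,
$$H\text{ has at least }LM^mm^{m-2}\text{ segments in }[0,L].\tag{1}$$
Expanding the products $p_la_{l-1}$, we can write
$$\Psi=\psi(p_1,\dots,p_m;t)+\sum_{l=0}^m\psi_l(b_l,q_l,p_{l+1};t).\tag{2}$$
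Every term is a line in $t$, and the arguments $q_0$ and $p_{m+1}$ are absent.

**Antichains.** We build a tree $U$ with a convex piecewise linear function $G_x$ at each node $x$. Start with the complete ternary tree $U_0$ of depth $mh$. Identify its leaves with the sequences $(p_m,\dots,p_1)$, where the first $h$ steps from the root specify $p_m$, the next $h$ specify $p_{m-1}$, and so on. Then add the following.

- For $l=1,\dots,m$, attach a *comb* below every node of $U_0$ at depth $(m-l)h$. A comb is a downward path $x_0,\dots,x_{m-1}$ in which every node but the last has two additional leaf children. Put $G_{x_q}(t)=\max_b\psi_l(b,q,p_{l+1};t)$. For $l<m$, the point of attachment determines $p_{l+1}$.
- Give every leaf of $U_0$ exactly $Z=k-2mh-m-2R$ leaf children. One of them is *special* and has the function $\psi(p_1,\dots,p_m;t)+\max_b\psi_0(b,p_1;t)$.

All other functions are zero. Our assumption on $k$ gives $Z>k/2$, and every internal node of $U$ has at least three children.

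The combs of level $l$ have at most $M^{m-l}\cdot3mLN^{l-1}=3Lm^lM^{m-1}\le3LM^m$ segments in total, where a zero function counts as one segment. The remaining nodes have at most $(2+k+L)M^m$. Hence
$$\text{the functions }G_x\text{ have at most }5mLM^m\text{ segments in total.}\tag{3}$$

**Lemma 11.** *One can add a line to each $G_x$ so that, on $[0,L]$, the maximum of $\sum_{x\in A}G_x(t)$ over antichains $A$ with exactly $k$ nodes is $H(t)$ plus a line.*

*Proof.* A *cut* is an antichain that meets every root-to-leaf path. Call a cut *regular* if, for some leaf of $U_0$, it consists of:

- the $Z$ children of that leaf;
- the $2mh$ siblings in $U_0$ of the nodes on the path to that leaf;
- for each $l$, a node $x_{q_l}$ of the level-$l$ comb on that path, and the $2q_l$ comb leaves attached above $x_{q_l}$.

Such a cut has $k$ nodes exactly when $\sum q_l=R$. By (2), the maximum over regular cuts with $k$ nodes is $H(t)$.

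Let $\pi_x$ be the product of $1/\deg(u)$ over the proper ancestors $u$ of $x$, where $\deg$ counts children. An antichain has $\sum\pi_x\le1$, with equality exactly for cuts.

Let $\sigma_x$ be $-1$ on $U_0$, $2mh+1$ on special nodes, and $0$ elsewhere. Since $2Z>k$, a cut with $k$ nodes passes below at most one leaf of $U_0$. If it passes below none, then $\sum\sigma_x<0$. Otherwise it contains a node of $U_0$ in each of the $2mh$ sibling subtrees. Then $\sum\sigma_x\le1$, with equality exactly when the cut is regular.

Add $\Lambda_1\sigma_x+\Lambda_2\pi_x+(K\pi_x-C)t$ to $G_x$, where $K,C\ge0$ are arbitrary. If $\Lambda_1$ and then $\Lambda_2$ are large enough, independently of $K$ and $C$, the best antichain with $k$ nodes is always a regular cut. All regular cuts with $k$ nodes receive the same added line. ∎

**Weights and lengths.** It remains to turn the modified functions $G_x$ into savings of facilities. The constants $K$ and $C$ are still at our disposal.

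**Lemma 12.** *There is a directed tree, and also an undirected tree, with at most $5mLM^m$ nodes whose cost function for $k$ facilities has at least $LM^mm^{m-2}$ segments.*

*Proof.* Write
$$G_x(t)=c_x+V_xt+\sum_i\omega_{x,i}\max(0,t-\theta_{x,i}),\qquad\omega_{x,i}>0.$$
Form $T$ from $U$ by subdividing the edge above each node $x$ with one *auxiliary* node of weight $\omega_{x,i}$ for each breakpoint, placing larger $\theta_{x,i}$ higher. The root has no breakpoints. By (3), $T$ has at most $5mLM^m$ nodes.

Call the nodes of $U$ *main*, and choose their weights so that the subtree weight $W_x$ equals $V_x$. We have $V_x=K\pi_x-C+O(1)$, where the $O(1)$ terms here do not depend on $K$ or $C$. An internal main node thus receives weight $(\deg(x)-1)C+O(1)$, and a leaf receives $V_x$. Taking first $C$ and then $K$ large makes all weights positive.

We will give every node $z$ a number $D_z>0$, use the differences of these numbers as edge lengths, and put $\alpha=D_r+\delta t$ for a small $\delta>0$. Then $z$ is at distance $D_z+\delta t$ from the outside facility.

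*Directed case.* The subtree weights of a main node $x$ and its auxiliary nodes are exactly the slopes of $G_x$. For each such node $z$, let $\ell_z$ be the line of $G_x$ with slope $W_z$, and put
$$D_z=\bigl(1+\delta\ell_z(0)\bigr)/W_z.$$
For small $\delta$ all lengths are positive. A single facility at $z$ saves $1+\delta\ell_z(t)$.

At $\delta=0$, a set of at most $k$ facilities saves at most $k$. Equality holds exactly for antichains with $k$ nodes, since comparable facilities compete for some customers. So for small $\delta>0$ and all $t\in[0,L]$, the optimal set is such an antichain. These antichains correspond to antichains of $U$ with one line chosen at each node. By Lemma 11, the optimal saving is $\delta H(t)$ plus a line, and (1) applies.

*Undirected case.* Keep $D_x$ for the main nodes. For the auxiliary node of the breakpoint $\theta_{x,i}$, use $(D_x-\delta\theta_{x,i})/2$. Let $u$ be the parent of $x$ in $U$. For large $K$ and small $\delta$, the ratio $D_u/D_x$ is close to $1/\deg(u)\le1/3$. So all lengths are positive, and a facility at $x$ helps only the nodes of $T_x$ and the auxiliary nodes of $x$. The latter save $\delta\,\omega_{x,i}\max(0,t-\theta_{x,i})$ each. The total saving of this facility is therefore $1+\delta G_x(t)$, and these savings add up over an antichain of main nodes.

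Now put $\delta=0$ and consider a facility at an auxiliary node of $x$. As $K\to\infty$, its saving tends to
$$\frac12+(\deg(u)-1)\max\Bigl(0,\frac2{\deg(u)}-\frac12\Bigr)\le\frac56.$$
The first term comes from $T_x$ and the second from the rest of $T_u$. Fix $K$ so large that all these savings are below $1$.

A set of facilities saves at most the sum of their individual savings, and strictly less if it contains two comparable main nodes. So at $\delta=0$ the optimal sets are exactly the antichains of $k$ main nodes. For small $\delta>0$ we conclude as in the directed case. ∎

Given a large $k$, take the largest $m$ with $4mh+4m^2\le k$. Then $m=\Theta(\sqrt{k/\log k})$ and $M^m\le3^{k/4}$. For $n\ge2^k$, the number $L=\lfloor n/(5mM^m)\rfloor$ is at least $k$. Lemma 12 gives trees with at most $n$ nodes and at least $n\,m^{m-3}/10$ segments. Since $m\log m=\Theta(\sqrt{k\log k})$, we have proved:

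**Theorem 3.** *For all sufficiently large $k$ and all $n\ge2^k$, there is a directed tree, and also an undirected tree, with at most $n$ nodes whose cost function for $k$ facilities has $n\cdot2^{\Omega(\sqrt{k\log k})}$ segments.*

For $k=\lfloor\log_2n\rfloor$ this gives $n\cdot2^{\Omega(\sqrt{\log n\log\log n})}$ segments. Hence no algorithm that lists all segments of the cost function can run in time $k^{O(1)}\,n\,\mathrm{polylog}(n)$.
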